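\documentclass[12pt]{llncs}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\mem}{\mathcal{M}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\wincond}{\mathrm{Win}}
\newcommand{\update}{\mathrm{Upd}}
\newcommand{\nxt}{\mathrm{Nxt}}
\DeclareMathOperator*{\opt}{opt}

\title{Quantitative Reductions via a Truncation Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Weinert's theorem that a quantitative reduction between
infinite games preserves, up to its correction function, all strategy costs below
its bound. We write the definition of such a reduction as one equation between
truncated costs, which passes from plays to strategies by taking a supremum or an
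infimum. The same equation yields the transfer of finite-state strategies and the
composition of reductions with compatible bounds.

The second half of the theorem provides a strategy of infinite cost in games with
a cap. We prove it for games that are determined in the sense that one player has
a winning strategy, and we show that determinacy at all finite thresholds cannot
replace this assumption. As an application, we reprove that the threshold problem
for request-response games with costs is in \textsc{ExpTime}.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a quantitative infinite game, two players build a path through a graph. One of
them wants the cost of this path to be small, the other wants it to be large. For
qualitative games, whose plays are simply won or lost, a standard method is to take
the product of the graph with a finite memory and to solve an easier game
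there~\cite{Thomas95}. Weinert~\cite{WeinertFull,Weinert18} extended this method to
quantitative games. In his reductions, a correction function~$f$ translates the
costs of plays below a bound~$b$ exactly. All other plays only have to receive a
cost of at least~$f(b)$.

The main theorem on these reductions~\cite[Theorem~1]{WeinertFull} has two
parts.\footnote{We follow the numbering of the revised full version. The theorem is
Theorem~3 of the conference version~\cite{Weinert18}.} First, below the bound, $f$
also translates the costs of the strategies of both players. Second, suppose that
the original game is determined and that the bound exceeds a cap of that game, i.e.,
a cost that the minimizing player can guarantee if she wins at all. Then her
opponent can force infinite cost in the original game as soon as he can force cost
at least~$f(b)$ in the product.

The only proof known to us is Weinert's. It first derives four comparison rules for
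costs of plays, each by contradiction. It then translates strategies in both
directions and proves, for each direction and each player, two inequalities, one of
them by finding an extremal play. Finite-state strategies receive a second argument
of this kind, and transitivity is shown by a long case analysis.

\paragraph*{Contributions}
We replace these arguments by the identity
\[
  \min\{\cost',\, f(b)\} \;=\; f(\min\{\cost,\, b\}) \enspace .
\]
For plays, it restates the definition of a reduction. For strategies, it follows by
one computation, which covers both players and both directions. The main theorem and
its two companions~\cite[Theorems~2 and~3]{WeinertFull} can then be read off.

Two ingredients of the proof are folklore. A graph and its product with a memory
have the same tree of play prefixes, which is the basis of qualitative
reductions~\cite{Thomas95}. Also, increasing maps commute with extrema; see
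Comin~\cite[Lemma~11]{Comin26} for a recent use of this fact to transfer optimal
strategies in mean-payoff games. That fact does not apply to quantitative reductions
directly: above the bound, $f$ need not be increasing, and the new cost need not be
a function of the old one. Our observation is that truncating both costs removes
both obstacles.

The proof also shows which hypotheses are needed. The first part of the theorem
requires neither a cap nor determinacy. This lets us solve request-response games
with costs without first establishing a cap for them. In the second part,
``determined'' has to mean that one player has a winning strategy. This is the
property used in the last step of Weinert's proof, although he defines determinacy
of quantitative games through finite thresholds. We show, using the axiom of choice,
that the second part is false under that definition alone.

\paragraph*{Structure of this work}
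Section~\ref{sec:preliminaries} fixes notation. Section~\ref{sec:reductions} proves
the main theorem and its companions, and these proofs use no outside results.
Section~\ref{sec:application} treats request-response games with costs.

\section{Preliminaries}
\label{sec:preliminaries}

We write $\nats_\infty = \nats \cup \{\infty\}$ and
$[0,b] = \{x \in \nats_\infty \mid x \le b\}$ for $b \in \nats_\infty$. The map
$x \mapsto \min\{x,b\}$ is called \emph{truncation} at~$b$. It commutes with suprema
and infima of nonempty sets.

An \emph{arena} $\arena = (V, V_0, V_1, E, v_I)$ is a finite directed graph $(V,E)$
without dead ends, with an initial vertex~$v_I$ and a partition of~$V$ into the
vertices~$V_0$ of Player~$0$ and~$V_1$ of Player~$1$. \emph{Plays} and \emph{play
prefixes} are the infinite and the finite paths from~$v_I$. A \emph{strategy} for
Player~$i$ chooses a successor after each play prefix ending in~$V_i$. A play is
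\emph{consistent} with the strategy if it follows all these choices. Any two
strategies of opposite players have a common consistent play.

A \emph{memory structure} $\mem = (M, m_I, \update)$ has a finite set~$M$ of states.
It is in state~$m_I$ at the start of a play and passes from~$m$ to $\update(m,v)$
when the play moves to~$v$. It \emph{implements} a strategy if the choices of that
strategy are given by a function $\nxt(v,m)$ of the current vertex and state.

The arena $\arena \times \mem$ has the vertex set $V \times M$ and the initial
vertex $(v_I,m_I)$. A vertex $(v,m)$ belongs to the owner of~$v$, and its successors
are the vertices $(v', \update(m,v'))$ with $(v,v') \in E$. Thus each move from~$v$
lifts to exactly one move from $(v,m)$. Erasing the memory states is therefore an
isomorphism between the trees of play prefixes of $\arena \times \mem$ and
of~$\arena$, and it preserves whose turn it is. \emph{We use it to identify the
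plays, and the strategies, of the two arenas.} A strategy then has the same
consistent plays in both.

If $\mem_1$ is a memory structure for~$\arena$ and $\mem_2$ is one for
$\arena \times \mem_1$, then $\mem_1 \times \mem_2$ runs both. It starts in the pair
of initial states, and a move to~$v$ takes $(m_1,m_2)$ to
$(m_1', \update_2(m_2,(v,m_1')))$, where $m_1' = \update_1(m_1,v)$. Up to
bracketing, $(\arena \times \mem_1) \times \mem_2 =
\arena \times (\mem_1 \times \mem_2)$.

\subsection{Qualitative Games}

A \emph{qualitative game} $(\arena, \wincond)$ specifies a set~$\wincond$ of plays
that are won by Player~$0$. The other plays are won by Player~$1$. A strategy is
\emph{winning} if its player wins all plays consistent with it, and this player then
\emph{wins} the game. The game \emph{has a winner} if one of the players wins it.

\subsection{Quantitative Games}

A \emph{quantitative game} $\game = (\arena, \cost)$ gives each play~$\rho$ a cost
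$\cost(\rho) \in \nats_\infty$. The cost $\cost(\sigma)$ of a strategy is the
supremum of the costs of its consistent plays if it belongs to Player~$0$, and their
infimum if it belongs to Player~$1$. Winning refers to the qualitative game in which
Player~$0$ wins the plays of finite cost. In particular, the winning strategies of
Player~$1$ are those of cost~$\infty$.

A number $b \in \nats$ is a \emph{cap} of~$\game$ if Player~$0$ either does not
win~$\game$ or has a strategy of cost at most~$b$. We call~$\game$
\emph{threshold-determined} if, for every $k \in \nats$, Player~$0$ has a strategy
of cost at most~$k$ or Player~$1$ has one of cost greater than~$k$. These are the
quantitative games called determined in~\cite{WeinertFull}.

\section{Quantitative Reductions}
\label{sec:reductions}

We begin with Weinert's definitions. Let $b \in \nats_\infty$. A function
$f \colon \nats_\infty \to \nats_\infty$ is a \emph{$b$-correction function} if it
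is strictly increasing on $[0,b]$ and $f(x) \ge f(b)$ for all $x \ge b$. Given such
a function and games $\game = (\arena, \cost)$ and
$\game' = (\arena \times \mem, \cost')$, we write $\game \le^b_{\mem,f} \game'$ if
every play~$\rho$ satisfies
\begin{itemize}
  \item $\cost'(\rho) = f(\cost(\rho))$ if $\cost(\rho) < b$, and
  \item $\cost'(\rho) \ge f(b)$ if $\cost(\rho) \ge b$.
\end{itemize}
These two conditions amount to a single equation, and strategies inherit that
equation from plays.

\begin{lemma}
\label{lem:identity}
Let $b \in \nats_\infty$ and let $f \colon \nats_\infty \to \nats_\infty$ be
strictly increasing on $[0,b]$.
\begin{enumerate}
  \item For $x, y \in \nats_\infty$, the equation
  \begin{equation}
    \label{eq:identity}
    \min\{y, f(b)\} = f(\min\{x, b\})
  \end{equation}
  is equivalent to $y = f(x)$ if $x < b$, and to $y \ge f(b)$ if $x \ge b$.
  \item If $\game \le^b_{\mem,f} \game'$, then~\eqref{eq:identity} holds with
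  $x = \cost(\sigma)$ and $y = \cost'(\sigma)$ for every strategy~$\sigma$ of either
  player.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The right-hand side is $f(x) < f(b)$ in the first case and $f(b)$ in the second.

2) Let $\opt_\rho$ be the supremum (for Player~$0$) or the infimum (for Player~$1$)
over the plays~$\rho$ consistent with~$\sigma$. By the first item, the two costs of
each play satisfy~\eqref{eq:identity}. Hence
\begin{align*}
  \min\{\cost'(\sigma), f(b)\}
  &= \opt_\rho\, \min\{\cost'(\rho), f(b)\}
   = \opt_\rho f(\min\{\cost(\rho), b\}) \\
  &= f\bigl(\opt_\rho\, \min\{\cost(\rho), b\}\bigr)
   = f(\min\{\cost(\sigma), b\}) \enspace .
\end{align*}
The third equality holds since $f$ is increasing on $[0,b]$ and thus commutes with
attained extrema. An extremum can only fail to be attained if $b = \infty$ and it is
the supremum of an infinite subset of~$\nats$. In that case $f(k) \ge k$ for
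all~$k$, so both sides are~$\infty$.
\qed
\end{proof}

The main theorem is now immediate.

\begin{theorem}
\label{thm:main}
Let $b \in \nats$ and let $\game \le^{b+1}_{\mem,f} \game'$.
\begin{enumerate}
  \item Let $b' \le b$ and $i \in \{0,1\}$. The strategies of Player~$i$ of
  cost~$f(b')$ in~$\game'$ are exactly those of cost~$b'$ in~$\game$. In particular,
  one kind exists if and only if the other does.
  \item Suppose that $b$ is a cap of~$\game$ and that $\game$ has a winner. If
  Player~$1$ has a strategy of cost at least $f(b+1)$ in~$\game'$, then he has a
  strategy of cost~$\infty$ in~$\game$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:identity} for the bound $b+1$, each strategy~$\sigma$ satisfies
either
\begin{itemize}
  \item $\cost(\sigma) \le b$ and $\cost'(\sigma) = f(\cost(\sigma)) < f(b+1)$, or
  \item $\cost(\sigma) > b$ and $\cost'(\sigma) \ge f(b+1)$.
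\end{itemize}

1) Each of $\cost(\sigma) = b'$ and $\cost'(\sigma) = f(b')$ puts~$\sigma$ in the
first case. There they are equivalent, as $f$ is injective on $[0,b]$.

2) The given strategy is in the second case, so all its consistent plays cost more
than~$b$ in~$\game$. Every strategy of Player~$0$ is consistent with one of these
plays, so she has no strategy of cost at most~$b$. As $b$ is a cap, she does not
win~$\game$. Hence Player~$1$ does.
\qed
\end{proof}

The conclusion of the second item itself implies that $\game$ has a winner, so no
weaker form of determinacy can serve there. The assumption holds whenever the plays
of finite cost form a Borel set, since every qualitative game with a Borel winning
condition has a winner~\cite{Martin75}. It also holds if $\game$ is
threshold-determined and all finite costs of plays are at most some $k \in \nats$,
as one sees by using the threshold~$k$. Threshold determinacy alone is not enough.

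\begin{remark}
\label{rem:determinacy}
The second item of Theorem~\ref{thm:main} becomes false if ``$\game$ has a winner''
is replaced by ``$\game$ and $\game'$ are threshold-determined''.

Using the axiom of choice, Gale and Stewart~\cite{GaleStewart53} constructed a
qualitative game $(\arena,\wincond)$ without a winner. Its players alternately pick
bits, so a finite arena suffices. Add a new initial vertex~$u$ of Player~$1$, with a
self-loop and an edge to the old initial vertex. Define~$\game$ by
$\cost(u^\omega) = 0$ and, for $k \ge 1$ and plays~$\rho$ of~$\arena$, by
\[
  \cost(u^k\rho) =
  \begin{cases}
    k & \text{if } \rho \in \wincond, \\
    \infty & \text{otherwise.}
  \end{cases}
\]
By leaving~$u$ after $k$ visits, Player~$1$ ensures cost at least~$k$. So $\game$ is
threshold-determined. A winning strategy of Player~$0$ would win $(\arena,\wincond)$
after the prefix~$u$. A winning strategy of Player~$1$ would have to leave~$u$ and
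then win $(\arena,\wincond)$. Thus nobody wins~$\game$, and $b = 0$ is a cap. Now
reduce~$\game$ to itself, with a one-state memory and the identity as~$f$.
Player~$1$ has a strategy of cost at least $f(1) = 1$, but none of cost~$\infty$.
\end{remark}

Since the two games share their strategies, the transfer of finite-state strategies
only requires us to name the memory.

\begin{theorem}
\label{thm:memory}
Let $\game \le^b_{\mem_1,f} \game'$, and let $b' < b$ or $b' = b = \infty$. If a
strategy~$\sigma$ of either player has cost~$f(b')$ in~$\game'$ and is implemented
there by~$\mem_2$, then it has cost~$b'$ in~$\game$ and is implemented there by
$\mem_1 \times \mem_2$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:identity} gives $f(b') = f(\min\{\cost(\sigma), b\})$, hence
$b' = \min\{\cost(\sigma), b\}$. Under either assumption on~$b'$, this means
$\cost(\sigma) = b'$. If $\nxt$ describes the choices of~$\sigma$ in~$\game'$, then
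its choice in~$\game$ at vertex~$v$ and state $(m_1,m_2)$ is the first component of
$\nxt((v,m_1),m_2)$.
\qed
\end{proof}

Transitivity follows by substituting one instance of~\eqref{eq:identity} into
another.

\begin{theorem}
\label{thm:transitivity}
Let $\game_1 \le^{b_1}_{\mem_1,f_1} \game_2$ and
$\game_2 \le^{b_2}_{\mem_2,f_2} \game_3$, and put $f = f_2 \circ f_1$. Then
$\game_1 \le^b_{\mem_1 \times \mem_2, f} \game_3$ for every $b \le b_1$ with
$f_1(b) \le b_2$.
\end{theorem}

\begin{proof}
As $f_1$ is strictly increasing on $[0,b]$ and maps it into $[0,b_2]$, the
function~$f$ is strictly increasing on $[0,b]$. Let $(x,y,z)$ be either
$(x, f_1(x), f(x))$ for some $x \in \nats_\infty$, or the costs of one play in the
three games. In both cases, the first item of Lemma~\ref{lem:identity} gives
\[
  \min\{y, f_1(b_1)\} = f_1(\min\{x, b_1\})
  \quad\text{and}\quad
  \min\{z, f_2(b_2)\} = f_2(\min\{y, b_2\}) \enspace .
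\]
Truncating the first equation at $f_1(b)$ and the second at $f_2(f_1(b))$, we get
\[
  \min\{z, f(b)\} = f_2(\min\{y, f_1(b)\}) = f(\min\{x, b\}) \enspace .
\]
Apply the first item of Lemma~\ref{lem:identity} once more. Triples of the first
kind show that $f$ is a $b$-correction function. Those of the second kind give the
two conditions on plays.
\qed
\end{proof}

This includes the bound in~\cite[Theorem~3]{WeinertFull}. That bound is~$b_1$ if
$f_1(b_1) \le b_2$. Otherwise it is $\max\{x \mid f_1(x) \le b_2\}$, which, when
defined, is less than~$b_1$, because $f_1(x) \ge f_1(b_1) > b_2$ for all
$x \ge b_1$.

\section{Application to Request-Response Games with Costs}
\label{sec:application}

As the first item of Theorem~\ref{thm:main} needs no cap, we may choose the bound of
a reduction to suit the question asked. We illustrate this with Weinert's first
application.

Fix an arena with $n$ vertices and pairs $(Q_c,P_c)$ of sets of vertices for
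$1 \le c \le d$. A play $v_0v_1\cdots$ \emph{opens a request} for~$c$ at each
position~$k$ with $v_k \in Q_c$. The request is \emph{answered} at the least
$j \ge k$ with $v_j \in P_c$, if there is one. In the qualitative
\emph{request-response game}, Player~$0$ wins the plays in which all requests are
answered.

\begin{proposition}[\cite{WallmeierHuettenThomas03}]
\label{prop:rr}
The winner of a request-response game with $n$ vertices and $d$ pairs can be
computed in time polynomial in~$n$ and~$2^d$.
\end{proposition}

A \emph{request-response game with costs} also has weights
$w_c \colon E \to \nats$ for each~$c$. At position $j \ge k$, the \emph{age} of a
request for~$c$ opened at~$k$ is the total $w_c$-weight of $v_k \cdots v_j$. The
cost of a request is its age when it is answered, or~$\infty$ if it never is. The
cost of a play is the supremum of the costs of its requests, with
$\sup \emptyset = 0$.

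A \emph{vertex-ranked $\sup$-game}~\cite{WeinertFull} is obtained from a qualitative
game by giving each vertex a rank in~$\nats$. A play won by Player~$0$ costs the
largest rank it visits, and every other play costs~$\infty$. We reduce to such a
game using the usual request counters~\cite{WeinertFull,WeinertZimmermann17}. Ours
saturate, so that they compute a truncation.

\begin{lemma}
\label{lem:rr}
Let $\game$ be a request-response game with costs, with $n$ vertices and $d$ pairs,
and let $b \in \nats$. Then $\game \le^{b+1}_{\mem,\mathrm{id}} \game'$, where
$\mem$ has $n(b+3)^d$ states and $\game'$ is a vertex-ranked $\sup$-game over a
request-response game with $d$ pairs.
\end{lemma}

\begin{proof}
Call a request pending at position~$j$ if it is opened at or before~$j$ and not
answered before~$j$. Let $r_j(c)$ be the largest age of a request for~$c$ pending
at~$j$, truncated at $b+1$, or~$\bot$ if there is none. If $r_j(c) \ne \bot$ and
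$v_j \notin P_c$, then
\[
  r_{j+1}(c) = \min\{r_j(c) + w_c(v_j,v_{j+1}),\, b+1\} \enspace .
\]
Otherwise, and also at position~$0$, the new value is~$0$ if the new vertex is
in~$Q_c$, and~$\bot$ if it is not. Thus a memory structure~$\mem$ with
$M = V \times \{\bot,0,\dots,b+1\}^d$ maintains $(v_j,r_j)$.

Define $\game'$ on $\arena \times \mem$ by the pairs $(Q_c \times M, P_c \times M)$,
ranking each vertex by its largest counter, or by~$0$ if all counters are~$\bot$. A
play with an unanswered request costs~$\infty$ in both games. On any other
play~$\rho$, the age of each pending request is nondecreasing and ends at the cost
of the request, so $\cost'(\rho) = \min\{\cost(\rho), b+1\}$. In both cases the
conditions of a reduction hold.
\qed
\end{proof}

\begin{theorem}
\label{thm:rr}
Given a request-response game with costs and $b \in \nats$, with all numbers in
binary, one can decide in exponential time whether Player~$0$ has a strategy of cost
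at most~$b$.
\end{theorem}

\begin{proof}
By the first item of Theorem~\ref{thm:main}, we may ask the same question about the
game~$\game'$ of Lemma~\ref{lem:rr}. A play costs at most~$b$ there if and only if
it answers all requests and avoids the set~$X$ of vertices of rank $b+1$.
Avoiding~$X$ is expressed by one more pair, namely $(X,\emptyset)$. We obtain a
request-response game with $n^2(b+3)^d$ vertices and $d+1$ pairs. It can be built
and, by Proposition~\ref{prop:rr}, solved in time exponential in the length of the
input.
\qed
\end{proof}

\section{Conclusion}

A quantitative reduction says that two cost functions on the same game tree agree,
after truncation, up to a strictly increasing change of scale. From this we derived
Weinert's theorems on strategy costs, finite-state strategies, and transitivity.
Caps and determinacy enter only in the step from a cost above the cap to an infinite
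cost, and the form of determinacy required for that step is exactly the existence of
a winner. We have not revisited his algorithms for general vertex-ranked games or
his applications to Muller games and fault resilience.

\end{document}
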